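# The Limits of Debiasing for Simultaneous Inference in Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous inference on $m$ regression coefficients is commonly based on one debiased vector, each contrast of which should be approximately normal at the root-$n$ scale. We determine when such a vector exists in an $a$-sparse linear model whose Gaussian design has an unknown, well-conditioned covariance. For polynomially large dimension, the smallest squared error that one vector can guarantee for each contrast of $m$ coefficients is $1/n+(a/n)\min\{1,(a+m)/n\}$, up to factors $n^{o(1)}$. Up to logarithms, a joint normal expansion of $m\le n$ coefficients exists if and only if $a(a+m)\lesssim n$. Earlier constructions need $a^2m\ll n$. The barrier at $am\approx n$ is new, and it disappears if the covariance is known or if each contrast may have its own estimator. It also holds for every fixed design with normalized columns and at least $(1+\gamma)n$ predictors. When all contrasts are considered, no estimator improves on the Lasso by more than logarithmic factors.

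## 1. Introduction

Let a response $y\in\mathbb R^n$ and an $n\times p$ design $X$, with $p>n$, be related by
$$
y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n). \tag{1.1}
$$
Unless the design is declared fixed, its rows are independent $N(0,\Sigma)$ vectors, independent of $\epsilon$. For a constant $M>1$, the unknown parameter $\vartheta=(\beta,\Sigma,\sigma)$ lies in
$$
\Theta(a)=\{\vartheta:\ \|\beta\|_0\le a,\ M^{-1}I\preceq\Sigma\preceq MI,\ 0<\sigma\le1\}.
$$
Wald-type inference on a group $G$ of $m$ coefficients rests on an expansion
$$
\sqrt n(\hat\beta_G-\beta_G)=\xi_G+\mathrm{Rem}_G,\qquad \|\mathrm{Rem}_G\|_2=o_P(1), \tag{1.2}
$$
where, given $X$, the vector $\xi_G$ is centered Gaussian with a covariance of operator norm $O_P(1)$. We ask for which $a$ and $m$ this is possible uniformly over $\Theta(a)$.

A weak consequence of (1.2) is that each contrast $d^T\hat\beta$ supported on $G$ is root-$n$ consistent. Fix $\alpha\in(0,1/2)$ and, for a set $\mathcal D$ of unit vectors, define
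$$
r(\mathcal D)=\inf\Big\{t>0:\ \text{some }\hat\beta\text{ satisfies }\sup_{\vartheta\in\Theta(a)}\sup_{d\in\mathcal D}P_\vartheta\big(|d^T(\hat\beta-\beta)|>t\big)\le\alpha\Big\}. \tag{1.3}
$$
The supremum over $d$ is outside the probability, so no multiplicity correction is involved. The only demand is that the same vector serve every contrast. This is a version of the plug-in property of Bickel and Ritov [1].

Three lines of earlier work bear on the question.

(i) *One contrast.* The debiased Lasso [8, 14, 20] gives root-$n$ inference on a coefficient when $a\log p=o(\sqrt n)$. Javanmard and Montanari [8] showed that $\Sigma^{-1}$ need not be sparse for this. Cai and Guo [4] proved that the rate $n^{-1/2}+a\log p/n$ is optimal. The same rate is attainable for any unit contrast by an estimator built for that contrast [3]. Xie and Huang [19] give bounds that depend on the shape of the contrast. If $\Sigma$ is known, the sparsity may be nearly linear in $n$ [4, 9].

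(ii) *Groups.* The bootstrap of Zhang and Cheng [21] treats very large groups, but it controls the remainder only in maximum norm. The construction of van de Geer and Stucky [15] yields (1.2) when $ma^2\log^2p=o(n)$. Mitra and Zhang [11] posed the problem of obtaining (1.2) without multiplying the sample size by $m$, and solved it under group sparsity. Under ordinary sparsity their condition still requires $ma^2\log p=o(n)$.

(iii) *Model expansion.* Wang, Zhou, Tang and Song [18] enlarge the Lasso model and debias with a ridge-type matrix. They obtain one vector whose whole remainder is negligible in Euclidean norm, for $a=o(n/\log p)$ and without sparsity of $\Sigma^{-1}$. They apply it to sparse contrasts and to groups of size proportional to $n$. Their theory assumes that the signal left outside the enlarged model has norm $o_P(n^{-1/2})$. Their Lemma 3.1 explains why ridge debiasing alone is insufficient: its bias matrix has squared Frobenius norm at least $p-n$.

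This last observation is our starting point. We show that it reflects an obstruction shared by all estimators, and we find the size of that obstruction. The governing rate is
$$
\Psi=\frac1n+\frac an\min\Big\{1,\frac{a+m}{n}\Big\}. \tag{1.4}
$$
There are four contributions.

(i) For contrasts of $m$ coefficients, $r^2=\Psi\,n^{o(1)}$ throughout $1\le m\le p$ (Theorem 5.4). The term $a(m\wedge n)/n^2$ cannot be obtained from any lower bound for a single contrast.

(ii) For $m\le n$, expansion (1.2) is attainable if $a\log p\,(a\log p+m)=o(n)$. It is unattainable unless $a\log p=O(\sqrt n)$ and $am=O(n\log^4n)$ (Corollary 5.1). This settles the problem of [11] under ordinary sparsity, up to logarithms. At $a=n^{0.3}$, for example, earlier results cover groups of size up to about $n^{0.4}$, and the true limit is $n^{0.7}$.

(iii) The new lower bound holds for every fixed design with $p\ge(1+\gamma)n$ and normalized columns (Theorem 5.2).

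(iv) A semidefinite program attains the sufficient condition in (ii) whenever $a^3\log^2p=O(n)$.

Our estimator extends the constrained score constructions of [8, 11, 20]. The main novelty is in the lower bounds, which exhibit a contrast that is correlated with $\beta$ but with no function of the data. They borrow integration by parts against a prior score from the van Trees inequality [7], and polynomial approximation from functional estimation [5]. The role of powers of an unknown $\Sigma$ is suggested by [10, 17]. General lower bounds for bias and variance are developed in [6].

Sections 2 and 3 contain notation and preliminary lemmas. Section 4 describes the estimator, Section 5 gives the main results, and Section 6 discusses them. The longer proofs are in the Appendices.

## 2. Notation

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|_\infty$ denote the operator, Frobenius and entrywise maximum norms. We write $X_j$ for a column of $X$, $X_G$ for a set of columns, and $S=X^TX/n$. The vectors supported on $G$ form the space $\mathbb R^G$, whose unit sphere is $\mathcal S_G$. As in [18], let
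$$
\mathcal M_m=\{d\in\mathbb R^p:\|d\|_2=1,\ \|d\|_0\le m\}.
$$
Throughout, $s=a\log p$. For a fixed design, $r_X(\mathcal D)$ is defined by (1.3) with $X$ held fixed and the supremum taken over $\|\beta\|_0\le a$ and $\sigma\le1$.

The integers $p$, $m$ and $a$ may vary with $n$, where $1\le a\le n$. All statements are for sufficiently large $n$. Positive constants $c,C$ may depend on $M$ and $\alpha$, and on the fixed numbers $\gamma,\eta,L$ where these appear.

## 3. Preliminary Results

The upper bounds use the usual sample size condition for sparse estimation.

**Assumption 1.** $s\le c_0n$, where $c_0>0$ is a sufficiently small constant.

Let $(\hat\beta^0,\hat\sigma)$ be the scaled Lasso. The next lemma is its standard guarantee [13], combined with the restricted eigenvalue property of Gaussian designs [12].

**Lemma 3.1.** *Under Assumption 1 there is a set of designs, of probability tending to one uniformly in $\Sigma$, on which the following holds. With conditional probability tending to one, uniformly in $(\beta,\sigma)$, the error $h=\hat\beta^0-\beta$ satisfies*
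$$
\|h\|_2+a^{-1/2}\|h\|_1\le C\sigma\sqrt{s/n},\qquad |\hat\sigma/\sigma-1|\le C\sqrt{s/n}.
$$

We also need the known lower bounds for one coefficient.

**Lemma 3.2.** *(a) $r(\{e_j\})\ge cn^{-1/2}$. The same holds for $r_X$ if $\|X_j\|_2^2\le2Mn$.*

*(b) Under Assumption 1, if $p\ge a^{2+\gamma}$ for a fixed $\gamma>0$, then $r(\{e_j\})\ge c(n^{-1/2}+s/n)$.*

*Proof.* An estimator with radius $t$ distinguishes $\beta=0$ from $\beta=3te_j$ with both error probabilities at most $\alpha$. For $\sigma=1$ the Kullback–Leibler divergence is at most $9Mnt^2$, so Pinsker's inequality gives (a).

By Theorem 1 of [4], under the conditions of (b), every interval for $\beta_j$ with coverage $1-\alpha$ on $\Theta(a)$ has worst-case expected length at least $c(n^{-1/2}+s/n)$. Apply this to $\hat\beta_j\pm t$. ∎

Let $\mathfrak G$ be a nonempty family of groups of size $m$, and put $\bar m=m+\log|\mathfrak G|$. One group has $\bar m=m$. The family of all groups has $\bar m\le2m\log p$.

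**Lemma 3.3.** *Let $\bar m\le n$. With probability at least $1-4/p$,*
$$
|u^T(S-\Sigma)v|\le C\|u\|_2\|v\|_2\sqrt{(k\log p+\bar m)/n}
$$
*for all $G\in\mathfrak G$, all index sets $H$ of size $1\le k\le n/\log p$, and all $u,v\in\mathbb R^G+\Sigma^{-1}\mathbb R^G+\mathbb R^H$.*

*Proof.* On a fixed subspace of dimension $D$, the form $S-\Sigma$ has norm at most $C(\sqrt x+x)$, where $x=(D+t)/n$, with probability at least $1-2e^{-t}$ [16, Theorem 4.6.1]. Here $D\le2m+k$. Take $t=\log|\mathfrak G|+2k\log p$ and sum the failure probabilities over $G$, $H$ and $k$. ∎

The lower bounds use a sparse prior. Because it has an atom at zero, it has no score function. It does have a substitute that acts as a score on polynomials.

**Lemma 3.4.** *Let $\delta\in(0,1]$, $b>0$ and let $\ell\ge1$ be an integer. Let $\mu$ put mass $1-\delta$ at zero and mass $\delta$ on the arcsine law on $[-b,b]$. There is an odd function $\phi$ such that*
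$$
\int\phi f\,d\mu=\int f'\,d\mu\quad\text{for all polynomials }f\text{ of degree at most }\ell, \tag{3.1}
$$
*and $\int\phi^2d\mu\le J$, where $J=2\ell^3/(\delta b^2)$.*

*Proof.* Let $T_i$ be the Chebyshev polynomials and put $c_i=\int T_i'(x/b)\,d\mu(x)$. For even $i$, symmetry gives $c_i=0$. For odd $i$ we have $|T_i'(0)|=i$, and $T_i'(\cos z)=i\sin(iz)/\sin z$ has average $i$ over $[0,\pi]$. Hence $|c_i|\le i$. Set
$$
\phi(x)=\frac{2}{\delta b}\sum_{i=1}^{\ell}c_iT_i(x/b).
$$
This function is odd, so the atom contributes nothing to integrals against it. Under the arcsine law the $T_i$ are orthogonal, with squared norm $1/2$ for $i\ge1$. Both claims follow. ∎

The next lemma is the key to the lower bounds. It implies that the data say almost nothing about this score in any direction that $X$ annihilates.

**Lemma 3.5.** *Let $N\ge3$, and let $X$ be a fixed $n\times N$ matrix with $\max_j\|X_j\|_2^2\le2Mn$. In Lemma 3.4 take*
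$$
b=(n\log N)^{-1/2},\qquad \ell=\lceil\log_2N\rceil.
$$
*Draw $\beta_1,\dots,\beta_N$ independently from $\mu$, generate $y$ from (1.1) with $\sigma=1$, and put $\varphi=(\phi(\beta_j))_{j\le N}$. There is a nonnegative function $\Gamma$ of $(X,y)$, with $E\Gamma\le C$, such that*
$$
E(\varphi\varphi^T\mid y)\preceq X^TE(\epsilon\epsilon^T\mid y)X+J\,\Gamma I_N.
$$

Appendix A.1 contains the proof.

## 4. Joint Debiasing Method

### 4.1. The estimator

Put $\lambda_k=C_1\sqrt{(k\log p+\bar m)/n}$, where $C_1$ is large and depends only on $M$. Consider the matrices $W\in\mathbb R^{n\times p}$ that satisfy
$$
\|Wd\|_2^2\le2Mn,\qquad \big|d^T(W^TX/n-I)v\big|\le\lambda_k \tag{4.1}
$$
for all $G\in\mathfrak G$, $d\in\mathcal S_G$, $1\le k\le n/\log p$ and $v\in\mathcal M_k\cup\mathcal S_G$. These matrices form a closed convex set. Take its element of least Frobenius norm, or $W=0$ if it is empty, and define
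$$
\hat\beta=\hat\beta^0+W^T(y-X\hat\beta^0)/n,\qquad V=W^TW/n. \tag{4.2}
$$
The procedure does not use $a$. The program of [8] bounds single entries of $W^TX/n-I$, and that of [11] controls prespecified blocks. Condition (4.1) controls all sparse blocks.

**Lemma 4.1.** *Suppose Assumption 1 holds and $\bar m\le c_0n$. On the event of Lemma 3.3, (4.1) is feasible, and*
$$
(8M)^{-1}I\preceq V_{GG}\preceq2MI\quad\text{for all }G\in\mathfrak G. \tag{4.3}
$$

*Proof.* For $W=X\Sigma^{-1}$ we have
$$
d^T(W^TX/n-I)v=(\Sigma^{-1}d)^T(S-\Sigma)v.
$$
Lemma 3.3 gives the second constraint. For small $c_0$ it also gives $\|X\Sigma^{-1}d\|_2^2\le2Mn$ and $\|Xd\|_2^2\le2Mn$, and we have $\lambda_1\le1/2$.

For any feasible $W$, the choice $v=d$ yields $1/2\le\|Wd\|_2\|Xd\|_2/n$. This is the lower bound in (4.3). The upper bound is the first constraint. ∎

### 4.2. Computational complexity

Program (4.1) involves exponentially many supports. For a single group $G$ we may instead choose $W\in\mathbb R^{n\times m}$ and a symmetric matrix $K$ subject to
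$$
\begin{gathered}
\|W\|^2\le2Mn,\qquad \|W^TX_G/n-I_m\|\le\lambda_1,\\
\frac{X_{G^c}^TWW^TX_{G^c}}{n^2}\preceq\frac{2M^2m}{n}I+K,\qquad |K|_\infty\le C_2\frac{\sqrt{m\log p}+\log p}{n}.
\end{gathered} \tag{4.4}
$$
By Schur complements, this is a semidefinite feasibility problem of polynomial size. We pad $W$ with zero columns outside $G$ and use (4.2).

**Lemma 4.2.** *Suppose Assumption 1 holds, $m\le c_0n$ and $C_2$ is large. With probability tending to one, (4.4) is feasible and every solution satisfies (4.3).*

*Proof.* Let $W$ consist of the columns of $X\Sigma^{-1}$ indexed by $G$. The first two constraints, and (4.3) for any solution, follow as in Lemma 4.1.

This $W$ is uncorrelated with $X_{G^c}$, hence independent of it. Let $w_1,\dots,w_m\le2Mn$ be its squared singular values. Given $W$,
$$
X_{G^c}^TWW^TX_{G^c}=\sum_{i\le m}w_iz_iz_i^T,
$$
where the $z_i$ are independent $N(0,\Sigma_{G^cG^c})$ vectors. The conditional mean is at most $2M^2nm\,I$. By Bernstein's inequality and a union bound, all entries of the centered sum are at most $Cn(\sqrt{m\log p}+\log p)$ in absolute value, with probability at least $1-2/p$. Take $K$ to be the centered sum divided by $n^2$. ∎

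## 5. Main Results

### 5.1. Joint asymptotic normality

**Theorem 5.1.** *Suppose Assumption 1 holds and $\bar m\le c_0n$. The estimator (4.1)–(4.2) satisfies $\sqrt n(\hat\beta-\beta)=\xi+\mathrm{Rem}$, where $\xi\mid X\sim N(0,\sigma^2V)$. With probability tending to one, uniformly over $\Theta(a)$, (4.3) holds and*
$$
\max_{G\in\mathfrak G}\|\mathrm{Rem}_G\|_2^2\le C\sigma^2\,\frac{s(s+\bar m)}{n}. \tag{5.1}
$$
*For one group and the program (4.4), the same holds with $\bar m$ replaced by $m+a\sqrt{m\log p}$ in (5.1).*

*Proof.* Put $R=W^TX/n-I$. The expansion holds with $\xi=W^T\epsilon/\sqrt n$ and $\mathrm{Rem}=-\sqrt nRh$. The law of $\xi$ is as stated because $W$ depends only on $X$.

Sort the entries of $h$ by decreasing magnitude and cut them into blocks $h^{(1)},h^{(2)},\dots$ of size $a$. Then $\|h^{(i+1)}\|_2\le a^{-1/2}\|h^{(i)}\|_1$. For $d\in\mathcal S_G$, condition (4.1) therefore gives
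$$
|d^TRh|\le\lambda_a\sum_i\|h^{(i)}\|_2\le\lambda_a\big(\|h\|_2+a^{-1/2}\|h\|_1\big).
$$
Lemmas 3.1 and 4.1 now prove (5.1).

Under (4.4),
$$
\|(Rh)_G\|_2^2\le2\lambda_1^2\|h\|_2^2+\frac{4M^2m}{n}\|h\|_2^2+2|K|_\infty\|h\|_1^2,
$$
and Lemmas 3.1 and 4.2 give the last assertion. ∎

If $s(s+\bar m)=o(n)$, then (1.2) holds for every $G\in\mathfrak G$. Moreover, $\sqrt n\,d^T(\hat\beta-\beta)/(\hat\sigma\sqrt{d^TVd})$ converges to $N(0,1)$ uniformly in $\vartheta$, $G$ and $d\in\mathcal S_G$.

For one group, the semidefinite program has the same guarantee when $a^3\log^2p=O(n)$. Indeed, in that case
$$
sa\sqrt{m\log p}=\sqrt{sm}\;a^{3/2}\log p=o(n).
$$

Using (4.2) when $\bar m\le c_0n$ and $\hat\beta^0$ otherwise, we obtain under Assumption 1
$$
r^2\Big(\bigcup_{G\in\mathfrak G}\mathcal S_G\Big)\le C\Big[\frac1n+\frac sn\min\Big\{1,\frac{s+\bar m}{n}\Big\}\Big]. \tag{5.2}
$$
The proof is conditional on $X$. Hence (5.2) also holds for $r_X$, on a set of designs whose probability tends to one.

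### 5.2. A lower bound for every fixed design

Both lower bounds come from one proposition. Let $n\le N\le\min(p,n^3)$, and let $G\subset\{1,\dots,N\}$ have size $g$. Only the first $N$ predictors will receive nonzero coefficients. The other columns are deterministic or independent of everything else, so they affect no posterior law. In the proposition and in the proofs that use it, $X$ denotes the first $N$ columns.

The design is either fixed, or Gaussian with an admissible covariance $\Sigma(A)$, where $A$ is drawn from a prior. Let $F$ be an $N\times g$ matrix with columns indexed by $G$. It is deterministic in the first case and a function of $A$ in the second. Put $\bar F=E(F\mid X)$.

**Proposition 5.1.** *Assume the following conditions.*

*(C1) $\|F\|\le2$, and $\sum_{j\in G}F_{jj}\ge cg$ with probability tending to one.*

*(C2) There is an event $\mathcal E$, determined by $X$ and of probability tending to one, on which $\max_j\|X_j\|_2^2\le2Mn$ and $\mathrm{Var}(v^TFe\mid X)\le C/N$ for all unit vectors $v,e$.*

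*(C3) $E\|X\bar F\|_F^2\le g\Delta$ for some $0\le\Delta\le Cn$.*

*Then*
$$
r^2(\mathcal S_G)\ge c\min\Big\{\frac{ag}{nN\log^4n},\ \frac1\Delta\Big\},
$$
*with $r_X$ in place of $r$ for a fixed design.*

The proof, in Appendix A.2, uses the contrast proportional to $F^T\varphi$. Condition (C1) makes it correlated with $\beta_G$. Conditions (C2) and (C3), together with Lemma 3.5, prevent it from being correlated with any estimator.

**Theorem 5.2.** *Fix $\gamma\in(0,1]$. Let $p\ge(1+\gamma)n$ and $m\le n$. For every fixed design with $\max_j\|X_j\|_2^2\le2Mn$, there is a group $G$ of size $m$ such that*
$$
r_X^2(\mathcal S_G)\ge c\,\frac{am}{n^2\log^4n}.
$$

*Proof.* Take $N=\lceil(1+\gamma)n\rceil$, and let $\Pi$ be the orthogonal projection onto the kernel of the first $N$ columns. Its trace is at least $N-n$. Let $G$ index its $m$ largest diagonal entries, and let $F$ consist of the corresponding columns of $\Pi$.

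Then $\|F\|\le1$, $\sum_{j\in G}F_{jj}\ge m\gamma/(1+\gamma)$ and $XF=0$. Proposition 5.1 applies with $\Delta=0$. ∎

Suppose also that Assumption 1 holds and $m\ge a$. Combining Theorem 5.2 with (5.2) and Lemma 3.2(a), we find that a Gaussian design satisfies
$$
c\Psi/\log^4n\le r_X^2(\mathcal M_m)\le C\Psi\log^2p
$$
with probability tending to one.

### 5.3. A lower bound for random design

Theorem 5.2 does not imply a bound for random design. Its contrast depends on $X$, whereas the contrast in (1.3) may depend only on $\vartheta$.

In fact the barrier vanishes when $\Sigma$ is known. As in [4], compute $\hat\beta^0$ on half of the sample and add the average of $\Sigma^{-1}x_i(y_i-x_i^T\hat\beta^0)$ over the other half. The result is conditionally unbiased. Each unit contrast has conditional variance at most $C(\sigma^2+\|h\|_2^2)/n$. Under Assumption 1, this one vector is root-$n$ consistent for all contrasts.

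Ignorance of $\Sigma$ restores almost the whole barrier.

**Theorem 5.3.** *Fix an integer $L\ge1$. Let $q$ be an integer with $n\le q\le n^2$ and $(L+1)q\le p$. For every group $G$ of size $m$,*
$$
r^2(\mathcal S_G)\ge\frac cn\min\Big\{\frac{a(m\wedge q)}{q\log^4n},\ \Big(\frac qn\Big)^L\Big\}.
$$

*Proof.* Shrinking $G$ cannot increase $r$, so we may take $G=\{1,\dots,g\}$ with $g=m\wedge q$. Put $N=g+Lq$. Split the first $N$ predictors into $\mathcal B_0=G$ and blocks $\mathcal B_1,\dots,\mathcal B_L$ of size $q$.

Let $A$ be an $N\times N$ matrix whose only nonzero blocks are $A_l$, in position $(\mathcal B_{l-1},\mathcal B_l)$, for $l=1,\dots,L$. Set
$$
U=I+A,\qquad \Sigma=U^TU,\qquad X=ZU,
$$
where $Z$ has independent standard normal entries. The remaining predictors are independent standard normal variables.

Choose a constant $\theta>0$ with $\theta^{-2}\ge801(L+1)$ and $(1-3\theta)^2\ge1/M$. Draw the entries of all the $A_l$ independently from $N(0,\theta^2/q)$, and condition on $\mathcal K=\{\|A\|\le3\theta\}$. Then $M^{-1}I\preceq\Sigma\preceq MI$.

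Let $E_L$ be the $N\times q$ matrix that embeds the last block, and define
$$
B=A_1\cdots A_L,\qquad F=(-1)^LU^{-1}E_LB^T.
$$
Since $U^{-1}=\sum_{l=0}^L(-A)^l$, we have
$$
F_{GG}=BB^T,\qquad XF=(-1)^LZE_LB^T. \tag{5.3}
$$
Appendix A.3 verifies (C1)–(C3) with $\Delta=Cn(n/q)^L$. As $N\le(L+1)q$, Proposition 5.1 gives the theorem. ∎

The construction has a simple explanation. The matrix $\Sigma$ is block tridiagonal, and so $(\Sigma^kF)_{GG}=0$ for $1\le k\le L$, although $F_{GG}=BB^T$. The hidden contrast is therefore correlated with $\beta$ but with none of $\Sigma\beta,\dots,\Sigma^L\beta$. These are the vectors that low-order moments of the data estimate. Appendix A.3 shows that no other function of the data does appreciably better.

### 5.4. Minimax rate and the threshold for joint normality

**Assumption 2.** $n^{1+\gamma}\le p\le n^{1/\gamma}$ for a fixed $\gamma\in(0,1/2)$.

**Theorem 5.4.** *Suppose Assumptions 1 and 2 hold, and that either $m\ge a$ or $p\ge a^{2+\gamma}$. Let $\mathcal S_G\subset\mathcal D\subset\mathcal M_m$ for some group $G$ of size $m$. For every fixed $\eta>0$,*
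$$
n^{-\eta}\,\Psi\le r^2(\mathcal D)\le C\,\Psi\log^2p.
$$
*If $m\ge n^{1+\eta}$, then*
$$
c\,\frac{a}{n\log^4n}\le r^2(\mathcal D)\le C\,\frac{a\log p}{n},
$$
*and the scaled Lasso attains the upper bound.*

*Proof.* The upper bounds follow from (5.2), applied to the family of all groups, and from Lemma 3.1.

For the lower bounds, note that
$$
\Psi\le\frac1n+\frac{a^2}{n^2}+\frac{a(m\wedge n)}{n^2}.
$$
Lemma 3.2(a) handles the first term. The second is at most the third if $m\ge a$, and otherwise Lemma 3.2(b) handles it.

For the third term, put $\kappa=\min(\eta,\gamma)/2$. Apply Theorem 5.3 with $q=\lceil n^{1+\kappa}\rceil$ and $L=\lceil1/\kappa\rceil$. Since $(q/n)^L\ge n\ge a$,
$$
r^2(\mathcal D)\ge c\,\frac{a(m\wedge q)}{nq\log^4n}\ge\frac{c}{n^\kappa\log^4n}\cdot\frac{a(m\wedge n)}{n^2}.
$$
This proves the first lower bound. If $m\ge n^{1+\eta}$, then $m\wedge q=q$, which proves the second. ∎

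At the boundary of the root-$n$ region, the factor $n^{-\eta}$ can be replaced by logarithms.

**Corollary 5.1.** *Suppose Assumptions 1 and 2 hold, and let $|G|=m\le n$.*

*(a) If $a\log p\,(a\log p+m)=o(n)$, then (1.2) is attainable uniformly over $\Theta(a)$.*

*(b) Suppose some estimator satisfies (1.2) uniformly over $\Theta(a)$, even with $\|\mathrm{Rem}_G\|_2=O_P(1)$. Then $a\log p=O(\sqrt n)$ and $am=O(n\log^4n)$.*

*Proof.* Part (a) is contained in Theorem 5.1. The hypothesis of (b) gives $nr^2(\mathcal S_G)=O(1)$.

Apply Lemma 3.2(b) to the smaller class with sparsity $a'=\min(a,\lfloor p^{1/(2+\gamma)}\rfloor)$. It gives $a'\log p=O(\sqrt n)$. Since $p^{1/(2+\gamma)}/\sqrt n\to\infty$, we eventually have $a'=a$.

Next suppose that $\zeta=am/(n\log^4n)$ tends to infinity along a subsequence. Apply Theorem 5.3 with $L=1$ and $q=\lceil n\min(\zeta^{1/2},n^{\gamma/2})\rceil$. Then $nr^2(\mathcal S_G)\ge c\min(\zeta n/q,\,q/n)\to\infty$, a contradiction. ∎

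## 6. Discussion

Up to logarithms, joint debiasing has two separate requirements. The familiar one, $a^2\lesssim n$, is needed for each coefficient. The new one, $am\lesssim n$, is the cost of making the estimates of different contrasts agree with one vector. Thus structural assumptions on $\Sigma$, which are unnecessary for one coefficient, cannot simply be dropped for large groups.

The results also clarify the scope of model expansion. For groups of size proportional to $n$, no rule for enlarging the selected model can deliver (1.2) uniformly over sparse vectors once $a/\log^4n\to\infty$. Guarantees such as those in [18] must therefore rely on further restrictions, such as their assumption on the omitted signal. When the contrast is known in advance, debiasing it directly avoids the new barrier.

Some gaps remain. We have not identified the exact logarithmic factors. For random design with $m\le n^{1+o(1)}$, we do not know whether the subpolynomial loss in Theorem 5.4 is real. For $a\gg n^{1/3}$, our polynomial-time estimator covers only part of the root-$n$ region. Finally, a test of $\beta_G=0$ needs less than (1.2), so our lower bounds do not apply to that problem.

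## Appendices

### A.1. Proof of Lemma 3.5

Put $\omega=b\max_j|X_j^T\epsilon|$ and $\Gamma_0=E(e^{8\omega}\mid y)\ge1$. Each $bX_j^T\epsilon$ is centered normal with variance at most $2M/\log N$. By Jensen's inequality,
$$
E\Gamma_0\le\big(Ee^{8\omega\log N}\big)^{1/\log N}\le\big(2Ne^{64M\log N}\big)^{1/\log N}\le C.
$$
Define the symmetric matrix
$$
Q=E(\varphi\varphi^T\mid y)-X^TE(\epsilon\epsilon^T\mid y)X+X^TX.
$$
Since $X^TX\succeq0$, it suffices to show that $Q\preceq CJ\Gamma_0I$.

Fix $j\ne k$, and condition on $y$ and on all coefficients other than $\beta_j,\beta_k$. This determines $z=\epsilon+X_j\beta_j+X_k\beta_k$. The conditional density of $(\beta_j,\beta_k)$ with respect to $\mu\otimes\mu$ is proportional to
$$
\Lambda(x,x')=\exp\Big\{z^T(xX_j+x'X_k)-\tfrac12(xX_j+x'X_k)^T(xX_j+x'X_k)\Big\}.
$$
At $(x,x')=(\beta_j,\beta_k)$,
$$
\partial_x\partial_{x'}\Lambda/\Lambda=(X_j^T\epsilon)(X_k^T\epsilon)-X_j^TX_k.
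$$
Hence $Q_{jk}$ is the conditional expectation, given $y$, of
$$
\frac{\iint\{\phi(x)\phi(x')\Lambda-\partial_x\partial_{x'}\Lambda\}\,d\mu\,d\mu}{\iint\Lambda\,d\mu\,d\mu}. \tag{A.1}
$$

Because $b^2n\le1$, the exponent of $\Lambda$ has absolute value at most $2\omega+C$ on $[-b,b]^2$. For complex $|x|,|x'|\le3b$, it has absolute value at most $6\omega+C$. By Cauchy's estimate, the Taylor coefficient of $(x/b)^i(x'/b)^{i'}$ in $\Lambda$ is at most $Ce^{6\omega}3^{-i-i'}$ in absolute value.

Insert this series into the numerator of (A.1). By (3.1), a monomial with $i,i'\le\ell$ contributes zero. Any other monomial contributes at most $J+ii'b^{-2}\le(1+ii')J$ times the absolute value of its coefficient. Moreover,
$$
\sum_{\max(i,i')>\ell}(1+ii')3^{-i-i'}\le C2^{-\ell}\le C/N.
$$
The denominator of (A.1) is at least $ce^{-2\omega}$. So (A.1) is at most $CJe^{8\omega}/N$ in absolute value, and $|Q_{jk}|\le CJ\Gamma_0/N$. The off-diagonal part of $Q$ therefore has operator norm at most $CJ\Gamma_0$.

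The conditional density of $(\beta_j,\beta_k)$ is at most $Ce^{4\omega}$, so $E(\varphi_j^2\mid y)\le CJ\Gamma_0$. Since $n\le b^{-2}\le J$,
$$
Q_{jj}\le E(\varphi_j^2\mid y)+\|X_j\|_2^2\le CJ\Gamma_0.
$$
The lemma follows with $\Gamma=C\Gamma_0$. ∎

### A.2. Proof of Proposition 5.1

If $ag<N\log^4n$, the claim follows from Lemma 3.2(a). Assume the opposite and put $\delta=a/(2N)$. Then
$$
a\ge\log^4n,\qquad g\ge\log^4n,\qquad g\delta\ge\tfrac12\log^4n. \tag{A.2}
$$
Take $\sigma=1$, and draw $\beta$ as in Lemma 3.5, independently of $(A,X)$. Note that $J\asymp nN\log^4n/a$. By Chebyshev's inequality, $P(\|\beta\|_0>a)\le2/a=o(1)$. Define
$$
u=F^T\varphi\in\mathbb R^G,\qquad J_*=J+g\Delta.
$$

*Step 1: $u$ is correlated with $\beta_G$.* Write
$$
u^T\beta_G=\sum_{j\le N}\sum_{k\in G}F_{jk}\varphi_j\beta_k.
$$
By (3.1), $E\varphi_j\beta_j=1$. The mean of this sum given $F$ is therefore $\sum_{j\in G}F_{jj}$.

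The law $\mu$ is symmetric and $\phi$ is odd. Thus, given $F$, two summands are uncorrelated unless their index pairs agree up to order. The conditional variance is at most
$$
2\|F\|_F^2Jb^2\le Cg\ell^3/\delta=o(g^2),
$$
by (A.2). Condition (C1) now gives $u^T\beta_G\ge cg$ with probability tending to one. We also have
$$
E\|u\|_2^2\le4gJ,\qquad E\|\beta_G\|_2^2\le g\delta b^2. \tag{A.3}
$$

*Step 2: $u$ is hidden from the data.* The law of $y$ given $(A,X,\beta)$ does not involve $A$. Hence $F$ and $\beta$ are independent given $(X,y)$, and the law of $F$ given $(X,y)$ is its law given $X$.

Let $e\in\mathcal S_G$ be any function of the data. On $\mathcal E$, condition (C2) and Lemma 3.5 give
$$
\begin{aligned}
E\{(u^Te)^2\mid X,y\}
&=E\{(\varphi^T(F-\bar F)e)^2\mid X,y\}+E\{(\varphi^T\bar Fe)^2\mid X,y\}\\
&\le \frac CN E(\|\varphi\|_2^2\mid X,y)+E(\|\bar F^TX^T\epsilon\|_2^2\mid X,y)+4J\Gamma.
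\end{aligned}
$$
The middle term has mean $E\|X\bar F\|_F^2$, since $\epsilon$ is independent of $X$. By (C3),
$$
E\{(u^Te)^2\mathbf 1_{\mathcal E}\}\le CJ_*. \tag{A.4}
$$

*Step 3: conclusion.* Let $\hat\beta$ satisfy the condition in (1.3) on $\mathcal S_G$ with radius $t$. Choose $\tau\in(0,1)$ with $\alpha+\alpha/(1-\tau)+3\tau<1$.

The vector $u$ is fixed once $(A,\beta)$ is given, so the guarantee applies to the contrast $u/\|u\|_2$. Thus
$$
|u^T(\hat\beta_G-\beta_G)|\le t\|u\|_2 \tag{A.5}
$$
outside an event of probability $\alpha+o(1)$.

If $d$ is uniform on $\mathcal S_G$ and $g\ge3$, then $P(|d^Tv|\le t)\le t\sqrt g/\|v\|_2$ for each nonzero $v\in\mathbb R^G$. Averaging the guarantee over such $d$ shows that
$$
\|\hat\beta_G-\beta_G\|_2\le t\sqrt g/\tau \tag{A.6}
$$
outside an event of probability $\alpha/(1-\tau)+o(1)$.

Apply Markov's inequality to (A.3), and to (A.4) with $e$ in the direction of $\hat\beta_G$. Outside an event of probability $3\tau+o(1)$,
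$$
\|u\|_2\le C\sqrt{gJ},\qquad \|\beta_G\|_2\le C\sqrt{g\delta b^2},\qquad |u^T\hat\beta_G|\le C\sqrt{J_*}\,\|\hat\beta_G\|_2 .
$$
With positive probability these bounds hold together with (A.5), (A.6) and the conclusion of Step 1. Therefore
$$
cg\le u^T\beta_G\le t\|u\|_2+|u^T\hat\beta_G|\le Ct\sqrt{gJ_*}+C\sqrt{gJ_*\delta b^2}.
$$
Now $J_*\delta b^2\le2\ell^3+Cg/\log N=o(g)$, so the last term is $o(g)$. It follows that
$$
t^2\ge cg/J_*\ge c\min(g/J,\,1/\Delta),
$$
which is the claim. ∎

### A.3. Verification of (C1)–(C3) in Theorem 5.3

Let $\mathbb Q$ be the joint law of $(A,Z)$ before conditioning on $\mathcal K$. We have $\|A\|=\max_l\|A_l\|$. The standard tail bound for the norm of a Gaussian matrix gives $\mathbb Q(\mathcal K^c)\le Le^{-q/2}$. It also shows that every fixed moment of $\|A\|$ is bounded under $\mathbb Q$. The same is then true of $\|U^{-1}\|\le\sum_{l\le L}\|A\|^l$.

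*Condition (C1).* On $\mathcal K$ we have $\|U^{-1}\|\le2$ and $\|B\|\le1$, so $\|F\|\le2$. By (5.3), $\sum_{j\in G}F_{jj}=\|B\|_F^2$.

Under $\mathbb Q$, the squared norm of each row of $B$ is $\theta^{2L}$ times a product of $L$ independent $\chi^2_q/q$ variables. Hence $E_{\mathbb Q}\big|\|B\|_F^2/g-\theta^{2L}\big|\le Cq^{-1/2}$. As $\mathbb Q(\mathcal K)\to1$, condition (C1) follows.

*Condition (C2).* Let
$$
\mathcal E=\Big\{\|X\|^2\le25N,\ \max_j\|X_j\|_2^2\le2Mn\Big\}.
$$
Its probability tends to one by Gaussian and chi-squared tail bounds, since $\|U\|\le3/2$ and $n\le N\le n^3$.

Because $\det U=1$, the density of $A$ given $X$ is proportional, on the convex set $\mathcal K$, to
$$
\exp\Big\{-\frac{q}{2\theta^2}\|A\|_F^2-\frac12\|XU^{-1}\|_F^2\Big\}.
$$
Write $R=U^{-1}$. In a direction $D$, the first two derivatives of $R$ are $-RDR$ and $2RDRDR$. The second derivative of $\frac12\|XR\|_F^2$ is therefore
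$$
\|XRDR\|_F^2+2\,\mathrm{tr}(R^TX^TXRDRDR)\ge-2\|X\|^2\|R\|^4\|D\|_F^2\ge-800N\|D\|_F^2
$$
on $\mathcal E$. Since $q/\theta^2\ge801N$, the negative log density has Hessian at least $NI$.

The Brascamp–Lieb inequality [2] now gives $\mathrm{Var}(f(A)\mid X)\le N^{-1}\sup_{\mathcal K}\|\nabla f\|_F^2$ for smooth $f$. On $\mathcal K$ we have $\|F(A)-F(A')\|\le(4+2L)\|A-A'\|_F$. Taking $f=v^TFe$ proves (C2).

*Condition (C3).* We first work under $\mathbb Q$. Fix $j_0\in G$, and let $w:\mathbb R^{n\times N}\to\mathbb R^n$ be smooth with compact support. By (5.3), the quantity $I(w)=(-1)^LE_{\mathbb Q}\{w(X)^TXFe_{j_0}\}$ equals
$$
\sum_{j_1\in\mathcal B_1,\dots,j_L\in\mathcal B_L}\ \sum_{i_L=1}^nE_{\mathbb Q}\Big\{\prod_{l=1}^LA_{j_{l-1}j_l}\cdot Z_{i_Lj_L}\,w_{i_L}(Z+ZA)\Big\}.
$$
The $L$ entries of $A$ in each product are independent Gaussian variables. Integrate by parts in each of them, with $Z$ fixed. Writing $\partial_{ij}$ for the derivative in $X_{ij}$, we get
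$$
I(w)=\Big(\frac{\theta^2}{q}\Big)^L\sum_{j_1,\dots,j_L}\ \sum_{i_0,\dots,i_L}E_{\mathbb Q}\Big\{\prod_{l=0}^LZ_{i_lj_l}\cdot\Big(\prod_{l=1}^L\partial_{i_{l-1}j_l}\Big)w_{i_L}(X)\Big\}.
$$

Now fix $A$ and put $\tilde w(Z)=w(ZU)$. Applying $\partial_{ij}$ to $w$ amounts to differentiating $\tilde w$ in the direction $e_ie_j^TU^{-1}$. The $L+1$ variables $Z_{i_lj_l}$ lie in different column blocks, so they are distinct. We may integrate by parts in each of them too. This gives
$$
I(w)=\Big(\frac{\theta^2}{q}\Big)^LE_A\sum_{i_L=1}^n\big\langle E_Z\nabla^{2L+1}\tilde w_{i_L},\ \mathcal T_{i_L}\big\rangle,
$$
where
$$
\mathcal T_{i_L}=\sum_{j_1,\dots,j_L}\ \sum_{i_0,\dots,i_{L-1}}\ \bigotimes_{l=0}^L\big(e_{i_l}e_{j_l}^T\big)\otimes\bigotimes_{l=1}^L\big(e_{i_{l-1}}e_{j_l}^TU^{-1}\big).
$$
Without the factors $U^{-1}$, this is a sum of $(nq)^L$ distinct orthonormal tensors. Its Euclidean norm is therefore at most $\|U^{-1}\|^L(nq)^{L/2}$.

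For a smooth compactly supported function $f$ of a standard Gaussian vector, Bessel's inequality for Hermite polynomials states that $\|E\nabla^kf\|_2^2\le k!\,Ef^2$. Apply it with $k=2L+1$. Then use the Cauchy–Schwarz inequality in $i_L$ and in $A$ to obtain
$$
|I(w)|^2\le Cq^{-2L}(nq)^L\,n\,E_{\mathbb Q}\|U^{-1}\|^{2L}\,E_{\mathbb Q}\|w(X)\|_2^2\le Cn(n/q)^L\,E_{\mathbb Q}\|w(X)\|_2^2 .
$$
Such functions $w$ are dense in $L^2$ of the law of $X$. Put $Y=XF$. By duality, and summing over $j_0$,
$$
E_{\mathbb Q}\|E_{\mathbb Q}(Y\mid X)\|_F^2\le Cgn(n/q)^L. \tag{A.7}
$$

It remains to condition on $\mathcal K$. With $\rho=\mathbb Q(\mathcal K\mid X)$,
$$
E\|X\bar F\|_F^2=\mathbb Q(\mathcal K)^{-1}E_{\mathbb Q}\big\{\rho^{-1}\|E_{\mathbb Q}(Y\mathbf 1_{\mathcal K}\mid X)\|_F^2\big\}.
$$
Where $\rho\ge1/2$, the integrand is at most
$$
4\|E_{\mathbb Q}(Y\mid X)\|_F^2+4E_{\mathbb Q}(\|Y\|_F^2\mathbf 1_{\mathcal K^c}\mid X).
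$$
Where $\rho<1/2$, it is at most $E_{\mathbb Q}(\|Y\|_F^2\mid X)$ by the Cauchy–Schwarz inequality. Markov's inequality gives $\mathbb Q(\rho<1/2)\le2\mathbb Q(\mathcal K^c)$. Together with (A.7), these bounds yield
$$
E\|X\bar F\|_F^2\le Cgn(n/q)^L+C\big\{E_{\mathbb Q}\|Y\|_F^4\cdot\mathbb Q(\mathcal K^c)\big\}^{1/2}.
$$
By (5.3), $E_{\mathbb Q}\|Y\|_F^4$ is bounded by a polynomial in $q$. The last term is thus exponentially small in $q$, and the first term absorbs it. This proves (C3) with $\Delta=Cn(n/q)^L$. ∎
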